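# Worst-Case Sample Size for Estimating the Gini Index within a Pre-Specified Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The purely sequential procedure of Chattopadhyay and De samples incomes until the estimated margin of error of the Gini index falls below $d$. This article determines how long it can run when no moment condition is imposed. Let $\lambda=z_{\alpha/2}/d$. We prove that the expected sample size is bounded uniformly over all income distributions, including those with infinite mean. Among distributions with Gini index at most $g$, its supremum is $\exp\{(g+o(1))\lambda\}$ as $d\downarrow0$. We also find the exact exponent of the worst-case tail probability, which is a zero of a parabolic cylinder function. Finally, every worst-case quantile of the sample size is $\exp\{(\sqrt\pi/2+o(1))\,g\lambda/\sqrt{\log\lambda}\}$.

**Keywords:** Fixed-width confidence interval, Gini index, heavy tails, square-root boundary, stopping rule.

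**Classification:** 62L12, 62G05, 60G40, 60F10 and 91B82.

## 1 Introduction

Comparisons of economic inequality across regions and over time are most often made through the Gini index. If $X,X_1,X_2,\ldots$ are independent positive incomes with distribution $F$, the index is
$$G_F=\frac{\Delta}{2\mu},\qquad \Delta=E|X_1-X_2|,\quad \mu=E(X).$$
We set $G_F=1$ when $\mu=\infty$. The usual estimator is
$$\widehat G_n=\frac{\widehat\Delta_n}{2\bar X_n},\qquad \widehat\Delta_n=\binom n2^{-1}\sum_{i<j\le n}|X_i-X_j|,$$
where $\bar X_n$ is the sample mean.

In a survey it is natural to fix the margin of error $d$ and let the data decide the sample size. Chattopadhyay and De (2015) constructed such a procedure, following Chow and Robbins (1965) and using the variance estimators of Sproule (1969) and Xu (2007). They proved first order asymptotic efficiency when $E(X^4)$ and $E(X^{-\beta})$ are finite for some $\beta>4$. De and Chattopadhyay (2017) treated point estimation. Bilson Darku et al. (2020) and Shivam et al. (2026) extended the interval procedure to complex surveys.

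Such moment conditions are doubtful for income and wealth data. Fontanari et al. (2018) study the sample Gini index under infinite variance, with nonrandom sample sizes. For sequential stopping with heavy-tailed data, see Mason (2004) and Blanchet et al. (2026).

These are limit theorems for a fixed population. An agency, however, must commit to a survey before it knows the population. How large can the final sample be for the least favorable one? To our knowledge this question has not been studied, and it is not evident that the expected sample size is always finite. We answer it with sharp constants for the mean, the tail and the quantiles. The exponential growth rate of the worst-case mean turns out to be the bound on the Gini index itself.

The proofs use two classical ideas. One is to integrate Wald's exponential martingale over its parameter, as in Shepp (1967) and Robbins and Siegmund (1970). The other is to study square-root boundaries for Brownian motion through the Ornstein–Uhlenbeck process. This is due to Breiman (1967); see Uchiyama (1980) for one-sided boundaries.

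Section 2 formulates the problem and Section 3 states the results. Section 4 describes the least favorable distributions, and Section 5 has concluding remarks. All proofs are in the appendix.

## 2 Problem Statement and Worst-Case Sample Size

Fix $\alpha\in(0,1)$, let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile, and write
$$\lambda=z_{\alpha/2}/d .$$
For $j\le n$, let $D_j=(n-1)^{-1}\sum_{i\le n}|X_i-X_j|$. Put $\widehat\tau_n=n^{-1}\sum_jX_jD_j$. Let $S_n^2$ and $s_{wn}^2$ be the sample variances, with divisor $n-1$, of the $X_j$ and of the $2D_j$. The numbers $2D_j$ are the pseudo-values $W_{jn}$ of Chattopadhyay and De (2015). Their estimator of the asymptotic variance $\xi^2$ of $\sqrt n(\widehat G_n-G_F)$ is
$$V_n^2=\frac{\widehat\Delta_n^2S_n^2}{4\bar X_n^4}-\frac{\widehat\Delta_n\widehat\tau_n}{\bar X_n^3}+\frac{\widehat\Delta_n^2}{\bar X_n^2}+\frac{s_{wn}^2}{4\bar X_n^2}.\tag{1}$$
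With pilot sample size $m=\max\{4,\lceil\lambda\rceil\}$, their stopping rule is
$$N_d=\inf\{n\ge m:\ n\ge\lambda^2(V_n^2+n^{-1})\}.\tag{2}$$
The reported interval is $\widehat G_{N_d}\pm d$. Under their moment conditions, and for $\xi>0$, the mean $E(N_d)$ is asymptotic to the optimal fixed sample size $C=\lfloor\lambda^2\xi^2\rfloor+1$.

For $0<g\le1$, let $\mathcal F_g$ be the class of distributions on $(0,\infty)$ with $G_F\le g$. Thus $\mathcal F_1$ contains every income distribution. We want to determine
$$\sup_{F\in\mathcal F_g}E_F(N_d)\qquad\text{and}\qquad\sup_{F\in\mathcal F_g}P_F(N_d>n).$$

The approximation $E(N_d)\approx C$ does not help, because $C$ is unbounded on each $\mathcal F_g$. For example, let $X=1+g/\varepsilon$ with probability $\varepsilon$ and $X=1$ otherwise. Then $G_F\le g$, while $\xi^2\to\infty$ as $\varepsilon\downarrow0$.

## 3 The Sequential Procedure in the Worst Case

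The answer involves one special function. For $x>0$, let $\gamma(x)$ be the unique solution $\gamma\in(0,1)$ of
$$\int_0^\infty\Big(1-e^{\sqrt{\pi/2}\,xt-t^2/2}\Big)\,t^{-1-\gamma}\,dt=0,\tag{3}$$
and put $\gamma(0)=1$. Equivalently, $\gamma(x)$ is the smallest positive order for which the parabolic cylinder function vanishes at $-\sqrt{\pi/2}\,x$. Lemma 2 shows that $\gamma$ is convex and decreasing, with
$$1-\gamma(x)\sim x\quad(x\downarrow0),\qquad \log\gamma(x)\sim-\pi x^2/4\quad(x\to\infty).\tag{4}$$

### 3.1 Characteristics

The first theorem concerns the average cost of the survey.

**Theorem 1.** *Let $0<g\le1$.*

*(i) For every $d>0$, $\sup_{F\in\mathcal F_1}E_F(N_d)<\infty$. Moreover, there are absolute constants $K$ and $\lambda_0$ such that, for $\lambda\ge\lambda_0$,*
$$\sup_{F\in\mathcal F_g}E_F(N_d)\le\exp\{g\lambda+K\sqrt\lambda\,\log\lambda\}.$$

*(ii) The leading term is exact:*
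$$\lim_{d\downarrow0}\ d\,\log\sup_{F\in\mathcal F_g}E_F(N_d)=g\,z_{\alpha/2}.$$

The second theorem gives the largest possible probability of an exponentially long survey.

**Theorem 2.** *Let $0<g\le1$ and let $d\downarrow0$.*

*(i) If $x>0$ and the integers $n=n(d)$ satisfy $\log n\sim g\lambda/x$, then*
$$\sup_{F\in\mathcal F_g}P_F(N_d>n)=n^{-\gamma(x)+o(1)}.$$

*(ii) For $0<p\le1$,*
$$\log\sup_{F\in\mathcal F_g}E_F(N_d^{\,p})\sim q(p)\,g\lambda,\qquad\text{where }\ q(p)=\sup_{x>0}\frac{p-\gamma(x)}x .$$

The third theorem identifies the budget that suffices with a prescribed probability.

**Theorem 3.** *Let $0<g\le1$ and $0<\varepsilon<1$, and put*
$$\ell_d=\frac{\sqrt\pi}2\,\frac{g\lambda}{\sqrt{\log\lambda}} .$$
*Then, as $d\downarrow0$,*
$$\sup_{F\in\mathcal F_g}P_F\{\log N_d>(1+\varepsilon)\ell_d\}\to0,\qquad \sup_{F\in\mathcal F_g}P_F\{\log N_d>(1-\varepsilon)\ell_d\}\to1 .$$

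By Theorem 1, the procedure terminates for every income distribution, and its average cost is uniformly bounded even though $C$ is not. By Theorem 3, the worst-case median and the worst-case 99th percentile have the same logarithm to first order. That logarithm is smaller than the logarithm of the worst-case mean by a factor of order $\sqrt{\log\lambda}$.

## 4 Least Favorable Income Distributions

One explicit family gives all the lower bounds. Fix $0<g_0<g$ and a target sample size $n$. Put
$$H=\log(\lambda n),\qquad c=\sqrt{\frac\pi2}\,\frac{g_0}H,\qquad M(y)=\Big(1-\frac{g_0\log y}H\Big)^{-1}\quad(1\le y\le e^H).$$
Extend $M$ by $M(y)=1$ for $y<1$ and $M(y)=(1-g_0)^{-1}$ for $y>e^H$. Let $Y$ be the reciprocal of the absolute value of a standard normal variable. Let $U$ be an independent Bernoulli variable with mean $\lambda^{-3/4}$. The income is
$$X=1+\sqrt\lambda\,U+W,\qquad W=c\,\min(Y,e^H)\,M(Y)^2.\tag{5}$$

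Most households have income close to 1. The term $W$ adds a thin, truncated tail of Pareto index close to 1. The term $\sqrt\lambda\,U$ has negligible mean and serves only to simplify the early stage of sampling. The variable $X$ is bounded above and away from zero, so imposing the moment conditions of Chattopadhyay and De (2015) would not change any of the three theorems.

The following informal account explains the constants. A few very large incomes can keep the estimated standard error above its threshold, but they also raise the sample Gini index. In (5), the index rises by about $x/\lambda$ per unit of logarithmic sample size, where $x=g_0\lambda/H$. Meanwhile the procedure stops at rate $\gamma(x)$ per such unit. A total rise of $g$ therefore lasts until $\log n=g\lambda/x$, and this point is reached with probability about $n^{-\gamma(x)}$. The contribution to the mean is $\exp\{g\lambda(1-\gamma(x))/x\}$, and the exponent increases to $g\lambda$ as $x\downarrow0$. The main work in the appendix is to show that no other distribution, however irregular, does better.

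## 5 Concluding Remarks

The sequential fixed-width interval for the Gini index has a distribution-free bound on its expected cost. The best such bound is exponential in $1/d$, in contrast with the order $d^{-2}$ for a fixed distribution with enough moments.

The upper bounds use $G_F\le g$ only through inequality (11) below. That inequality controls $E(X-b)^+/\mu$, where $b$ is an upper $\lambda^{-2}$ quantile. For a fixed $F$ with finite mean this ratio tends to zero, and the same proof gives $\log E_F(N_d)=o(1/d)$. The form of $V_n^2$ enters only through Lemma 1. The theorems therefore hold for any scale-invariant variance estimator satisfying that lemma with some absolute constant.

The results concern cost and make no claim about coverage in the worst case. They are sharp on the logarithmic scale as $d\downarrow0$, and the error terms have not been optimized for numerical use.

## 6 Appendix

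Throughout, $Q_n=\sum_{i\le n}X_i^2$, and $K$ denotes an absolute constant that may change from line to line. We use the following Chernoff bounds. If $S$ is a sum of independent variables with values in $[0,b]$, and if $0<\eta\le1$ and $s\ge ES$, then
$$P\{S>(1+\eta)s\}\le e^{-\eta^2s/(3b)},\qquad P\{S<(1-\eta)ES\}\le e^{-\eta^2ES/(2b)}.\tag{6}$$
Since $|x-y|=x+y-2\min(x,y)$, we also have
$$(1-\widehat G_n)\bar X_n=\frac1{n(n-1)}\sum_{i\ne j}\min(X_i,X_j).\tag{7}$$
In particular, $0\le\widehat G_n\le1$.

**Lemma 1.** *For $n\ge4$ and any positive incomes,*
$$\Big|V_n^2-(1-\widehat G_n)^2\frac{Q_n}{n\bar X_n^2}\Big|\le9 .$$

*Proof.* By scale invariance, take $\bar X_n=1$. Write $G=\widehat G_n$, and let $\langle\cdot\rangle$ denote an average over $j\le n$. Then $\langle D\rangle=2G$, and (1) becomes
$$V_n^2=G^2S_n^2-2G\langle XD\rangle+4G^2+s_{wn}^2/4 .$$
For nonnegative numbers $u_j$, the sample variance minus $\langle u^2\rangle$ equals $(\langle u^2\rangle-n\langle u\rangle^2)/(n-1)$. This lies in $[-\langle u\rangle^2,0]$. Hence $V_n^2-\langle(D-GX)^2\rangle\in[-1,4]$.

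Next, $D_j=X_j+e_j$ with $|e_j|\le(n-1)^{-1}\sum_{i\neq j}X_i\le4/3$. Therefore
$$\big|\langle(D-GX)^2\rangle-(1-G)^2\langle X^2\rangle\big|\le 8/3+16/9<5 .\qquad\square$$

Let $B$ be a standard Brownian motion. Then $Z_s=e^{-s}B(e^{2s})$ is a stationary Ornstein–Uhlenbeck process with generator $f''(z)-zf'(z)$. Let $P_h^a$ be the semigroup of $Z$ killed on leaving $(-\infty,a)$.

We use the following standard spectral facts. On $L^2$ of the normal measure restricted to $(-\infty,a)$, the operator $P_h^a$, $h>0$, is compact and self-adjoint, with a continuous positive kernel. Its norm $e^{-h\nu(a)}$ is an eigenvalue, and it is the only one with a positive eigenfunction. The next lemma collects classical consequences.

**Lemma 2.**

*(a) If $f\ge0$ is continuous on $[v_0,v_1]\subset(0,\infty)$, then*
$$P\{B(v^2)<vf(v)\text{ for }v_0\le v\le v_1\}\le\exp\Big\{-\int_{v_0}^{v_1}\nu(f(v))\,\frac{dv}v\Big\}.$$

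*(b) For $a>0$ and $I_a=[a/4,a/2]$, there is $c_a>0$ such that $P_h^a1_{I_a}(z)\ge c_ae^{-h\nu(a)}$ for all $z\in I_a$ and $h\ge1$.*

*(c) Equation (3) has the unique solution $\gamma(x)=\nu(\sqrt{\pi/2}\,x)$. This function is continuous, convex and decreasing on $[0,\infty)$, and it satisfies (4).*

*Proof.* For $0<\omega<1$, put
$$f_\omega(z)=\int_0^\infty(1-e^{zt-t^2/2})\,t^{-1-\omega}\,dt .$$
Integration by parts gives $f_\omega''-zf_\omega'=-\omega f_\omega$. The function $f_\omega$ is strictly decreasing, is positive at 0, and tends to $-\infty$ as $z\to\infty$. It therefore has a unique zero $a(\omega)>0$, which is continuous in $\omega$. Since $f_\omega$ and its derivatives grow at most polynomially at $-\infty$, it is a positive eigenfunction on $(-\infty,a(\omega))$. Thus $\nu(a(\omega))=\omega$. Also $\nu(0)=1$, with eigenfunction $-z$.

Expanding $e^{zt}$, the equation for $a=a(\omega)$ reads
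$$|\Gamma(-\omega/2)|=\sum_{k\ge1}\frac{(\sqrt2\,a)^k}{k!}\,\Gamma\Big(\frac{k-\omega}2\Big)=2^{1+\omega/2}\int_0^\infty(e^{at}-1)e^{-t^2/2}t^{-1-\omega}\,dt.$$
As $\omega\uparrow1$, the term $k=1$ forces $a\to0$, and the remaining terms are $O(a^2)$. This gives $a\sim\sqrt{\pi/2}\,(1-\omega)$. As $\omega\downarrow0$, the left side is asymptotic to $2/\omega$, so $a\to\infty$. The integral is then $\exp\{(1+o(1))a^2/2\}$, so $a^2\sim2\log(1/\omega)$. Hence $a(\cdot)$ is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$, with inverse $\nu$. This proves (c), except for convexity.

For (a), put $v=e^s$ and replace $f$ by a step function above it. By the Markov property, the probability is at most the product of the norms of the corresponding killed semigroups. Now let the step functions converge uniformly to $f$.

For (b), the kernel of $P_1^a$ is bounded below on $I_a\times I_a$. Thus $P_h^a1_{I_a}(z)$ is at least a constant times the inner product $(1_{I_a},P_{h-1}^a1_{I_a})$. Keep only the first term of its eigenfunction expansion.

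Finally, (a) and (b) give
$$\nu(a)=-\lim_{h\to\infty}h^{-1}\log P\Big(\max_{0\le s\le h}Z_s<a\Big).$$
Gaussian measures are log-concave (Borell, 1974), so this probability is log-concave in $a$. Hence $\nu$ is convex. $\square$

Call $(p,q)\in[0,1]^2$ *admissible* if $\gamma(x)\ge p-qx$ for all $x\ge0$. By convexity and (4), every supporting line of $\gamma$ at a positive point gives an admissible pair. The pairs $(p,q(p))$ of Theorem 2 are also admissible, with $q(p)>0$ and $q(1)=1$.

### 6.1 Proof of Theorem 1(i)

The main estimate bounds the probability that a sum of squares stays above a parabola. It involves only first moments, and it is the source of the sharp constants.

**Lemma 3.** *Let $Y,Y_1,Y_2,\ldots$ be any i.i.d. nonnegative variables. Suppose that $r\ge1$ and $y_0\ge0$ satisfy $(EY)^2\le r$ and $y_0EY\le r$. Then, for every admissible $(p,q)$ and every integer $t\ge1$,*
$$P\Big\{r^2+\sum_{i\le l}Y_i^2>l^2\text{ for }1\le l\le t\Big\}\le K(1+\log t)\,(r/t)^p\,e^{qE(Y-y_0)^+}.$$

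*Proof.* We may assume $t>2r$. Let
$$T=\inf\Big\{l\ge1:\ r^2+\sum_{i\le l}Y_i^2\le l^2\Big\},\qquad \kappa(u)=-\log Ee^{-uY^2/2}.$$
We must bound $P(T>t)$.

For $u>0$, tilt the law of each $Y_i$ by the density $e^{\kappa(u)-uY_i^2/2}$. Under the tilted law $Y^2$ has finite mean, so $T<\infty$ almost surely. In terms of the original law, this says
$$E\Big[\exp\Big\{T\kappa(u)-\frac u2\sum_{i\le T}Y_i^2\Big\};\,T<\infty\Big]=1.$$
By the definition of $T$, we have $\sum_{i\le T}Y_i^2\ge(T-1)^2-r^2$. Hence
$$e^{-\kappa(u)-ur^2/2}\le E\big[e^{(T-1)\kappa(u)-u(T-1)^2/2};\,T<\infty\big].\tag{8}$$

Take $B$ independent of the $Y_i$, and let
$$\sigma=\inf\{u\ge0:\ B(u)=t^{-1}+\kappa(u)\}.$$
Then $\sigma>0$. For each $j\ge0$, optional stopping of the positive martingale $e^{jB(u)-uj^2/2}$ gives
$$E\big[e^{j\kappa(\sigma)-\sigma j^2/2};\,\sigma<\infty\big]\le e^{-j/t}.$$
Integrate (8) against the law of $\sigma$, and apply this bound with $j=T-1$. With the convention $e^{-\infty}=0$, we obtain
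$$Ee^{-\kappa(\sigma)-\sigma r^2/2}\le Ee^{-(T-1)/t}.\tag{9}$$

Put $\phi(v)=E(1-e^{-v^2Y^2/2})$, so that $\phi(v)\le vEY\le v\sqrt r$. For $v\le1/(2r)$ we have $\phi(v)\le1/2$, and therefore
$$\kappa(v^2)\le\phi(v)+\phi(v)^2\le\phi(v)+rv^2,\qquad \kappa(v^2)+r^2v^2/2\le2rv .$$
It now follows from (9) that
$$(1-e^{-1})P(T>t)\le E\min(1,2r\sqrt\sigma)=2r\int_0^{1/(2r)}P(\sigma>w^2)\,dw.\tag{10}$$

To estimate the integrand, note that $\phi(v)=\int_0^\infty v^2ye^{-v^2y^2/2}P(Y>y)\,dy$. Splitting the $y$-integral at $y_0$ gives
$$\int_0^{1/(2r)}\frac{\phi(v)}{v^2}\,dv=\int_0^\infty P(Y>y)\int_0^{y/(2r)}e^{-w^2/2}\,dw\,dy\le\frac12+\sqrt{\frac\pi2}\,E(Y-y_0)^+.$$
Thus $f(v)=(t^{-1}+\kappa(v^2))/v$ satisfies
$$\int_{1/t}^{1/(2r)}f(v)\,\frac{dv}v\le2+\sqrt{\frac\pi2}\,E(Y-y_0)^+ .$$
Admissibility means $\nu(a)\ge p-q\sqrt{2/\pi}\,a$. Lemma 2(a) therefore gives
$$P(\sigma>w^2)\le(tw)^{-p}\,e^{2+qE(Y-y_0)^+},\qquad 1/t\le w\le1/(2r).$$
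In this range, $2r(tw)^{-p}\le(2r/t)^p/w$. The range $w<1/t$ contributes at most $2r/t\le(2r/t)^p$ to the right side of (10). Integrating completes the proof. $\square$

For the rest of this subsection, $\lambda$ exceeds a sufficiently large absolute constant and $F\in\mathcal F_g$. Put
$$\eta=\lambda^{-2},\qquad\lambda_1=\lambda+4,\qquad\mu(x)=E\min(X,x).$$
Choose $b>0$ with $P(X>b)\le\eta\le P(X\ge b)$. Since $N_d$ and $G_F$ are scale invariant, we may assume $\mu(b)=1$. Then $1\le b\le\lambda^2$.

If $\mu<\infty$, then
$$G_F\,\mu=\int_0^\infty F(x)(1-F(x))\,dx\ge(1-\eta)E(X-b)^+=(1-\eta)(\mu-1).$$
Consequently
$$1-1/\mu\le g/(1-\eta).\tag{11}$$
This also holds when $\mu=\infty$, because then $g=1$.

For an integer $n\ge3$, write $\rho=\lambda^6\log n$. The next lemma replaces the random normalization in (2) by a deterministic one.

**Lemma 4.** *Suppose $n>\rho^2$. Let $A_n$ be the event that*
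$$\frac{k\,\mu(k/\rho)^2}{\lambda_1}<\sqrt{Q_k}\le\lambda_1k\qquad\text{for all integers }k\in[\rho^2,n].$$
*Then $P(N_d>n)\le P(A_n)+n^{-2}$.*

*Proof.* Fix $k\in[\rho^2,n]$. We have $k/\rho\ge b$, so $\mu(k/\rho)\ge1$. Consider the inequalities
$$\sum_{i\le k}\min(X_i,b)\le(1+\eta)k,\qquad \sum_{i\le k}1\{X_i>b\}\le2\eta k,$$
$$\sum_{i\le k}\min(X_i,k/\rho)\ge(1-\eta)k\,\mu(k/\rho).$$
By (6), they fail with probabilities at most $e^{-k/(3\lambda^6)}$, $e^{-k/(3\lambda^2)}$ and $e^{-\rho/(2\lambda^4)}$. Each of these is at most $n^{-\lambda}$. So all three inequalities hold for all such $k$, outside an event of probability at most $n^{-2}$. Assume that they hold and that $N_d>n$.

Since $\min(x,y)\le\min(x,b)+x1\{y>b\}$, identity (7) gives
$$1-\widehat G_k\le(1+\eta)/\bar X_k+3\eta .$$
Sampling continues at time $k\ge\lambda^{12}$, so Lemma 1 gives
$$(1-\widehat G_k)\frac{\sqrt{Q_k}}{k\bar X_k}>\frac1\lambda\Big(1-\frac{10\lambda^2}k\Big)^{1/2}\ge\frac{1-\eta}\lambda .$$
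Combining these with $\sqrt{Q_k}\le k\bar X_k$, we find
$$\frac{\sqrt{Q_k}}{k\bar X_k^2}>\frac{1-\eta-3/\lambda}{(1+\eta)\lambda}\ge\frac1{(1-\eta)^2\lambda_1}.$$
The lower bound in $A_n$ follows from $\bar X_k\ge(1-\eta)\mu(k/\rho)$. Using $\sqrt{Q_k}\le k\bar X_k$ again, the last display also gives $\bar X_k\le\lambda_1$. This yields the upper bound. $\square$

**Lemma 5.**

*(a) For $n\ge3$, $0<\delta\le1$ and admissible $(p,q)$,*
$$P(N_d>n)\le n^{-p}\exp\{q(1+\delta)g\lambda+K\delta^{-1}\log\lambda\,\log\rho\}.$$

*(b) If $\log n\ge\lambda^{10}$, then $P(N_d>n)\le2n^{-2}$.*

*Proof.* Part (a) is trivial for $n\le\rho^2$, and in part (b) we have $n>\rho^2$. By Lemma 4, it is enough to bound $P(A_n)$. We may assume $\mu(n/\rho)\le\lambda_1$, since otherwise $A_n$ is empty.

(a) On $[\rho,n/\rho]$ the function $\mu(\cdot)$ is continuous and nondecreasing, with values in $[1,\lambda_1]$. Choose $\rho=x_0<\dots<x_J=n/\rho$, with $J\le K\delta^{-1}\log\lambda$, such that the numbers $\mu_j=\mu(x_j)$ satisfy $\mu_j\le(1+\delta)\mu_{j-1}$.

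Call $j$ *long* if $x_j\ge8\rho^2x_{j-1}$. For a long $j$, put
$$s=\lceil\rho x_{j-1}\rceil,\qquad t=\lfloor x_j/\rho\rfloor-s,\qquad\beta=\mu_{j-1}^2/\lambda_1,$$
$$r=\lambda_1^2s,\qquad y_0=x_{j-1}/\beta,\qquad Y_i=\min(X_{s+i},x_j)/\beta .$$
On $A_n$ we have $Q_s\le\beta^2r^2$. For $s<k\le s+t$ we also have $X_k\le\lambda_1k\le x_j$ and $Q_k>\beta^2k^2$. Thus $A_n$ implies
$$r^2+\sum_{i\le l}Y_i^2>l^2,\qquad1\le l\le t.\tag{12}$$

Lemma 3 applies, because $EY_1=\mu_j/\beta\le2\lambda_1$ and $y_0\le\lambda_1s/\rho$. Moreover, $t\ge x_j/(2\rho)$, so $r/t\le4\lambda_1^2\rho^2x_{j-1}/x_j$. Also
$$E(Y_1-y_0)^+=\lambda_1\frac{\mu_j-\mu_{j-1}}{\mu_{j-1}^2}\le(1+\delta)\lambda_1\Big(\frac1{\mu_{j-1}}-\frac1{\mu_j}\Big).$$
The probability of (12) is therefore at most
$$\pi_j=\rho^3\Big(\frac{x_{j-1}}{x_j}\Big)^p\exp\Big\{q(1+\delta)\lambda_1\Big(\frac1{\mu_{j-1}}-\frac1{\mu_j}\Big)\Big\}.$$

The events (12) for different long $j$ depend on disjoint sets of observations. If $j$ is not long, the same formula gives $\pi_j\ge1$. Hence $P(A_n)\le\prod_{j=1}^J\pi_j$. The product telescopes, and (11) yields
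$$P(A_n)\le\rho^{3J+2}\,n^{-p}\exp\Big\{\frac{q(1+\delta)g\lambda_1}{1-\eta}\Big\}.$$
Since $\lambda_1/(1-\eta)\le\lambda+5$, part (a) follows.

(b) Let $L=\lceil2\lambda_1^2\rceil$ and $k_j=\lceil\rho^2\rceil L^j$. Let $J$ now be the largest index with $k_J\le n/\rho$. The assumption $\log n\ge\lambda^{10}$ gives
$$J\ge\frac{\log n}{3\log\lambda}\ge9\lambda^9 .$$
On $A_n$, for $0\le j<J$,
$$Q_{k_{j+1}}-Q_{k_j}>k_{j+1}^2/\lambda_1^2-\lambda_1^2k_j^2\ge k_j^2 .$$
This implies $\sum_{k_j<i\le k_{j+1}}\min(X_i^2/k_j^2,1)\ge1$. These last $J$ events are independent. By Markov's inequality, the $j$th has probability at most $L\,E\min(X^2/k_j,k_j)$.

Summing two geometric series gives $\sum_{j<J}\min(x^2/k_j,k_j)\le4\min(x,k_J)$. So the $J$ probabilities add up to at most $4L\mu(n/\rho)\le9\lambda^3$. By the arithmetic–geometric mean inequality,
$$P(A_n)\le(9\lambda^3/J)^J\le\lambda^{-6J}\le n^{-2}.\qquad\square$$

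We now prove Theorem 1(i). For $0<p\le1$,
$$E(N_d^{\,p})\le3+\sum_{n\ge3}n^{p-1}P(N_d>n).$$
When $\log n<\lambda^{10}$, we have $\log\rho\le16\log\lambda$. In this range, use Lemma 5(a) with $q=q(p)$ and $\delta=\lambda^{-1/2}\log\lambda$. The resulting harmonic sum is at most $\lambda^{10}$. For larger $n$, use Lemma 5(b). We obtain
$$\sup_{F\in\mathcal F_g}E_F(N_d^{\,p})\le\exp\{q(p)g\lambda+K\sqrt\lambda\log\lambda\}.\tag{13}$$
The case $p=1$ is the stated bound. Finiteness for every $d>0$ follows because, by (2), $N_d$ is nonincreasing in $d$. $\square$

### 6.2 Proof of Theorem 2 and Theorem 1(ii)

In Lemma 5(a), choose the supporting line of $\gamma$ at $(1+\delta)g\lambda/\log n$. For $\log n\le\lambda^{10}$, this gives
$$\sup_{F\in\mathcal F_g}P_F(N_d>n)\le\exp\Big\{-\gamma\Big(\frac{(1+\delta)g\lambda}{\log n}\Big)\log n+K\delta^{-1}\log^2\lambda\Big\}.\tag{14}$$
Letting $d\downarrow0$ and then $\delta\downarrow0$ proves the upper bound in Theorem 2(i).

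For the lower bounds, fix $0<g_0<g$ and $0<\delta<1$. Let $n=n(d)$ satisfy $\lambda^{1/2}\le\log n\le\lambda^{5/4}$. Let $(X_i,U_i,W_i,Y_i)$ be independent copies of the variables in (5). Put
$$a=(1+\delta)^{-6}c\lambda,\qquad\theta_k=\sum_{i\le k}Y_i^2,\qquad R_k=\Big(\sum_{i\le k}W_i^2\Big)^{1/2}.$$
Let $\mathcal E$ be the event that
$$\theta_k\ge k^2/a^2\quad\text{and}\quad\bar W_k\le\log\lambda\qquad\text{for all }m\le k\le n.$$

**Lemma 6.** *For small $d$, the distribution (5) belongs to $\mathcal F_g$, and $EW=O(1)$. There is an event $\mathcal G$, with $P(\mathcal G^c)\le\exp(-\lambda^{4/3})$, on which*
$$\bar W_k\le M(k)-1+\delta+\sqrt2\,\lambda^{3/4}R_k/k\qquad(m\le k\le n).\tag{15}$$
*Furthermore, $P(N_d>n)\ge(1-o(1))\,P(\mathcal E\cap\mathcal G)$.*

*Proof.* The density of $Y$ is at most $\sqrt{2/\pi}\,y^{-2}$. Hence $P(Y>y)\le1/y$ and $E(Y^2;Y\le y)\le y$. On $(1,e^H)$ we have $M'(y)=\sqrt{2/\pi}\,cM(y)^2/y$, so
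$$E(W;Y\le y)\le c+M(y)-1\qquad(y\le e^H).$$
Also $E(W;Y>e^H)\le c(1-g_0)^{-2}$, and $c\to0$. Thus $EX\le(1-g_0)^{-1}+o(1)$. Because $X\ge1$,
$$G_F=1-E\min(X_1,X_2)/EX\le g_0+o(1).$$
This proves the first assertion.

Put $y_k=k\lambda^{-3/2}$. Let $\mathcal G$ be the event that, for all $m\le k\le n$,
$$\sum_{i\le k}1\{Y_i>y_k\}\le2\lambda^{3/2},\qquad\sum_{i\le k}Y_i^21\{Y_i\le y_k\}\le2ky_k,$$
$$\sum_{i\le k}W_i1\{Y_i\le y_k\}\le k\,(M(k)-1+\delta).$$
For small $d$, the summands are bounded by $1$, $y_k^2$ and $y_k$, respectively. By (6), each inequality fails with probability at most $\exp(-c'\lambda^{3/2})$, where $c'>0$ depends only on $g_0$ and $\delta$. Since $\log n\le\lambda^{5/4}$, a union bound gives the estimate for $P(\mathcal G^c)$. The Cauchy–Schwarz inequality, applied to the terms with $Y_i>y_k$, gives (15).

Now work on $\mathcal E\cap\mathcal G$. All estimates below are uniform in $m\le k\le n$. For small $d$ we have $1/\lambda\le a\le2\sqrt\lambda$. Therefore $e^H\ge k/a$ and $ky_k=o(k^2/a^2)$. Also $M(y_k)/M(k)\to1$, because $\log\lambda=o(H)$. Keeping only the terms with $Y_i>y_k$, we get
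$$R_k^2\ge c^2M(y_k)^4\min(e^{2H},\ \theta_k-2ky_k)\ge(1-o(1))\,c^2M(k)^4k^2/a^2 .$$
By the definition of $a$, it follows that
$$\lambda R_k/k\ge(1+\delta)^5M(k)^2.\tag{16}$$

Assume in addition that $|\lambda^{3/4}\bar U_k-1|\le1/2$ for all $k\ge m$. This event is independent of $\mathcal E\cap\mathcal G$. By the maximal inequality for reverse martingales, its probability is at least $1-4\lambda^{-1/4}$. We then have
$$\bar X_k\le2+\log\lambda,\qquad Q_k\ge k\lambda^{1/4}/2 .$$

We claim that $\lambda R_k/(k\bar X_k^2)\ge1+\delta$. If $R_k/k\le\lambda^{-7/8}$, then (15) gives $\bar X_k\le(1+\delta)^2M(k)$, and the claim follows from (16). Otherwise the ratio is at least $\lambda^{1/8}/(2+\log\lambda)^2$, which tends to infinity.

Thus $v_k=Q_k/(k\bar X_k^4)$ satisfies both
$$v_k\ge(1+\delta)^2k/\lambda^2\qquad\text{and}\qquad v_k\ge\frac{\lambda^{1/4}}{2(2+\log\lambda)^4}\to\infty .$$
All incomes are at least 1, so (7) gives $1-\widehat G_k\ge1/\bar X_k$. By Lemma 1,
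$$V_k^2\ge v_k-9\ge v_k/(1+\delta)>k/\lambda^2 .$$
This holds for every $m\le k\le n$, so $N_d>n$. $\square$

The time that Brownian motion takes to reach level 1 has the law of $Y^2$. We may therefore take $\theta_k$ to be the first time at which $B$ reaches level $k$.

Let $\log n\sim g\lambda/x$. Then
$$a\to a_*=(1+\delta)^{-6}\sqrt{\pi/2}\,x\,g_0/g .$$
Fix $0<a'<a_*$ and $h\ge1$, and let $J$ be the least integer with $a'e^{Jh}\ge4n$. Let $\mathcal B$ be the event that
$$\max_{u\le1}B(u)<a',\qquad\max_{0\le s\le Jh}Z_s<a',\qquad Z_{jh}\in I_{a'}\ \text{ for }0\le j\le J.$$
By Lemma 2(b) and the Markov property, $P(\mathcal B)$ is at least a positive constant times $(c_{a'}e^{-h\nu(a')})^J$. Since $J\sim h^{-1}\log n$,
$$\liminf_{d\downarrow0}\frac{\log P(\mathcal B)}{\log n}\ge-\nu(a')+\frac{\log c_{a'}}h.\tag{17}$$
In particular, $P(\mathcal G^c)=o(P(\mathcal B))$.

Suppose that $\mathcal B$ occurs, that $m>a'$, and that $m\le k\le n$. Level $k$ is reached after time 1. It is reached by time $e^{2jh}$, where $j\le J$ is the least integer with $a'e^{jh}\ge4k$. At the hitting time, $k=B(\theta_k)<a'\sqrt{\theta_k}$. Hence
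$$k/a'<\sqrt{\theta_k}\le4e^hk/a' .$$
It follows that $R_k\le c(1-g_0)^{-2}\sqrt{\theta_k}=O(k/\lambda)$. If $\mathcal G$ also occurs, (15) gives $\bar W_k=O(1)$. Thus $\mathcal B\cap\mathcal G\subset\mathcal E$ for small $d$.

Lemma 6 now gives $P(N_d>n)\ge(1-o(1))P(\mathcal B)$. In (17), let $h\to\infty$, and then let $a'\uparrow a_*$, $\delta\downarrow0$ and $g_0\uparrow g$. The right side tends to $-\gamma(x)$. This proves Theorem 2(i).

For part (ii), use $E(N_d^{\,p})\ge n^pP(N_d>n)$ and part (i). For every $x>0$,
$$\liminf_{d\downarrow0}\frac1{g\lambda}\log\sup_{F\in\mathcal F_g}E_F(N_d^{\,p})\ge\frac{p-\gamma(x)}x .$$
Taking the supremum over $x$ matches the upper bound (13). This proves Theorem 2(ii). Since $q(1)=1$, it also proves Theorem 1(ii). $\square$

### 6.3 Proof of Theorem 3

First take $n=\lfloor e^{(1+\varepsilon)\ell_d}\rfloor$ and fix $0<\delta<\varepsilon$. Put $\omega=(1+\delta)/(1+\varepsilon)<1$. The argument of $\gamma$ in (14) is asymptotic to $2\omega\sqrt{(\log\lambda)/\pi}$. By (4), the value of $\gamma$ there is $\lambda^{-\omega^2+o(1)}$. The exponent in (14) is therefore
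$$-\lambda^{1-\omega^2+o(1)}+O(\log^2\lambda)\to-\infty .$$
This proves the first limit.

Next take $n=\lfloor e^{(1-\varepsilon)\ell_d}\rfloor$ and use the distribution (5). Choose $g_0<g$ and $\delta\in(0,1)$ with $(1+\delta)^{-7}g_0>(1-\varepsilon)g$. Then $a\ge(1+\delta)\sqrt{2\log\lambda}$ for small $d$. By Lemma 6, it suffices to show that $P(\mathcal E)\to1$.

The maximal inequality for reverse martingales gives
$$P\Big(\sup_k\bar W_k>\log\lambda\Big)\le\frac{EW}{\log\lambda}\to0 .$$
For real $v>0$, let $\theta_v$ be the first time at which $B$ reaches $v$. The reflection principle gives $P(\theta_v<u)\le e^{-v^2/(2u)}$.

Suppose that $\theta_k<k^2/a^2$ for some $k\le n$. Then $\theta_v<(1+\delta)^2v^2/a^2$ at one of the levels $v=(1+\delta)^j\in[1,n]$. At each level this has probability at most
$$\exp\Big\{-\frac{a^2}{2(1+\delta)^2}\Big\}\le\frac1\lambda .$$
There are $O(\log n)=o(\lambda)$ such levels. Hence $P(\mathcal E)\to1$, which proves the second limit. $\square$

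## References

Bilson Darku, F., Konietschke, F. and Chattopadhyay, B. (2020). Gini index estimation within pre-specified error bound: application to Indian household survey data. *Econometrics* 8, 26.

Blanchet, J., Glynn, P. and Yang, W. (2026). Extending subsampling to sequential stopping. arXiv:2609.00717.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.* II, Part 2, 9–16.

Chattopadhyay, B. and De, S. K. (2015). Estimation of Gini index within pre-specified error bound. arXiv:1503.08156. Journal version: *Econometrics* 4 (2016), 30.

Chow, Y. S. and Robbins, H. (1965). On the asymptotic theory of fixed-width sequential confidence intervals for the mean. *Ann. Math. Statist.* 36, 457–462.

De, S. K. and Chattopadhyay, B. (2017). Minimum risk point estimation of Gini index. *Sankhyā B* 79, 247–277.

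Fontanari, A., Taleb, N. N. and Cirillo, P. (2018). Gini estimation under infinite variance. *Physica A* 502, 256–269.

Mason, D. M. (2004). *Sequential Analysis*, doi:10.1081/SQA-120034108.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41, 1410–1429.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.* 38, 1912–1914.

Shivam, Chattopadhyay, B. and Hazra, N. K. (2026). Asymptotically optimal sequential confidence interval for the Gini index under complex household survey design with sub-stratification. arXiv:2602.21579.

Sproule, R. N. (1969). *A Sequential Fixed-Width Confidence Interval for the Mean of a U-Statistic.* Ph.D. thesis, University of North Carolina.

Uchiyama, K. (1980). Brownian first exit from and sojourn over one sided moving boundary and application. *Z. Wahrsch. Verw. Gebiete* 54, 75–116.

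Xu, K. (2007). U-statistics and their asymptotic results for some inequality and poverty measures. *Econometric Reviews* 26, 567–577.
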